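# How Many Trees Does a Cost–Radius Frontier Need? Lower Bounds for Prim–Dijkstra Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu proved that every rooted metric has a spanning tree within a factor two of optimal in both length and radius, and that one tree cannot do better. The power of a bounded portfolio, whose members cover different comparison trees, was left open.

We construct metrics in which two trees cannot achieve a common factor below $(2+\sqrt7)/3=1.548\ldots$, and we prove that two trees always achieve $1.571$. The lower bound is tight in the limit of short MST edges. If the radius factor stays at two, the best two-tree length factor over all metrics is exactly $(\sqrt{13}-1)/2=1.302\ldots$.

For factors $1+\varepsilon$ and $1+\delta$ with $0<\varepsilon,\delta\le1$, the worst-case number of trees is $\Theta\big(\ln(\varepsilon/\delta)/(\varepsilon-\delta)\big)$, both in general metrics and in the Manhattan plane. The upper bounds are existential. They take polynomial time when the comparison trees are given as a list.

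## 1. Introduction

A designer who has not yet chosen between wirelength and delay needs more than one routing tree. The full tradeoff may be too large to inspect, so a router offers a few trees in its place. We ask how much is lost when only a few are kept.

The bounded-radius trees of Cong et al. [2], the Prim–Dijkstra construction [3], and the trees of Khuller, Raghavachari, and Young [4] each move along this tradeoff with one parameter. Zhu [1] recently added a height partition of the minimum spanning tree (MST). It gives one tree within a factor two of both the least length and the least radius, and a trunk-and-arms metric shows that two is optimal.

That lower bound concerns a single tree. Zhu notes that it implies nothing about bounded portfolios, and leaves open both a portfolio guarantee below two and a portfolio lower bound [1, Section 4.3 and Appendix B].

A standard covering argument already turns the height partition into a two-tree guarantee of $1.618\ldots$. Finding the true limit takes more. An instance that defeats two trees must be expensive at two radius thresholds simultaneously, while the one-tree examples are tuned to a single threshold.

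We prove the following.

- **A two-tree lower bound.** A metric built from arms and forks rules out every common factor below $(2+\sqrt7)/3$. It gives a whole curve of impossible factor pairs, for radius factors up to two.
- **Upper bounds that meet it.** The curve is exact over all metrics at radius factor two. It is exact throughout in the limit of short MST edges. The common factor $1.571$ holds in every metric.
- **The size of accurate portfolios.** For all length and radius factors in $(1,2]$, we determine the necessary number of trees up to an absolute constant. This lower bound holds in the Manhattan plane. In particular, $k$ trees give common factor $1+\Theta(1/k)$.

## 2. A Cost–Radius Portfolio Problem

### 2.1 Model

An instance is a finite metric $(V,d)$ with $|V|\ge2$ and a root $r$. Trees span $V$ and have no Steiner vertices. As in [1], $L(T)$ is total length, $R(T)=\max_v d_T(r,v)$ is radius, $M$ is the MST length, $\Delta=\max_v d(r,v)$, and
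$$\boldsymbol\rho(T)=\big(L(T)/M,\;R(T)/\Delta\big)\succeq(1,1).$$
We write $E(T)=L(T)/M-1$ for the excess length.

Fix an MST $T_M$. Its *mesh* $\mu$ is the length of its longest edge not incident with $r$, divided by $\Delta$. If there is no such edge, $\mu=0$.

For $\alpha,\beta>1$, a tree $A$ *covers* $T$ if
$$L(A)\le\alpha L(T),\qquad R(A)\le\beta R(T).$$
An *$(\alpha,\beta)$-portfolio* is a set of trees that together cover every spanning tree. Let $K(\alpha,\beta)$ be the least $k$ such that every instance has such a portfolio of at most $k$ trees. Define $K_{\rm pl}$ in the same way for integer points in the Manhattan plane, and put
$$c_k=\inf\{c:K(c,c)\le k\}.$$
A single tree must cover both the MST and the star. Zhu's bounds therefore say that $c_1=2$.

### 2.2 Height partitions and strips

The height partition $A_H$ of [1] processes $T_M$ in postorder. It keeps the parent edge of $v$ if that edge, plus the retained height below $v$, is at most $H$. Otherwise it replaces the edge by $rv$.

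Suppose there are $N_H$ cuts. Each has a *spine*: the path from a farthest retained descendant of $v$ to the parent of $v$. The spines are edge-disjoint and longer than $H$. This gives Zhu's guarantee,
$$L(A_H)\le M+N_H\Delta,\qquad \boldsymbol\rho(A_H)\preceq(1+\Delta/H,\;1+H/\Delta).\tag{1}$$

The next lemma is a form of the geometric grid argument of Papadimitriou and Yannakakis [8].

**Lemma 1 (Strips).** *Let $\boldsymbol\rho(A)\preceq(\alpha^i,\beta^j)$ for positive integers $i,j$. Any set $\mathcal C$ of trees is covered by $A$ together with at most $i+j-2$ members of $\mathcal C$.*

*Proof.* The tree $A$ covers every $T$ with $\boldsymbol\rho(T)\succeq(\alpha^{i-1},\beta^{j-1})$. Every other tree lies in a strip $\alpha^{s-1}\le L/M<\alpha^s$ with $1\le s<i$, or in a strip $\beta^{s-1}\le R/\Delta<\beta^s$ with $1\le s<j$. A strip of the first kind is covered by its member of least radius. A strip of the second kind is covered by its shortest member. ∎

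If $\varphi$ is the golden ratio, then $\boldsymbol\rho(A_{\varphi\Delta})\preceq(\varphi,\varphi^2)$. This gives the baseline $c_2\le\varphi$.

### 2.3 Neighboring results

Approximate Pareto sets exist for general biobjective problems, with a size bound that depends on the numerical range of the objectives [8]. Later work computes nearly smallest such sets for a given instance [9, 10]. Bazgan, Gourvès, and Monnot study worst-case ratios for a fixed number of solutions in maximization problems [11]. We ask their kind of question for length and radius.

Work on shallow-light trees gives sharp or nearly sharp tradeoffs in graphs and in geometric spaces [4, 5, 7], as well as approximations for a prescribed stretch [6]. Those results control the stretch of each terminal in one tree. We know of no earlier lower bound on $c_k$ for $k\ge2$.

## 3. New Bounds

### 3.1 The two-tree boundary

Put
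$$\Gamma(\alpha,\beta)=(\alpha-1)(\beta-1)\Big(\alpha+1+\frac\beta2\Big).$$

**Theorem 2 (Two-tree tradeoff).** *Let $\alpha>1$ and $1<\beta\le2$.*

*(a) If $\Gamma<1$, there are integer metrics of arbitrarily small mesh with no two-tree $(\alpha,\beta)$-portfolio.*

*(b) If $\Gamma\ge1$, every instance of mesh $\mu$ has a two-tree $(\alpha,\beta+\mu/2)$-portfolio. When $\beta=2$, the term $\mu/2$ can be omitted.*

*In particular, $K(\alpha,2)\le2$ if and only if $\alpha\ge(\sqrt{13}-1)/2$.*

**Theorem 3 (Common factor).** *Over all finite metrics,*
$$\frac{2+\sqrt7}{3}\le c_2\le1.571 .$$
*On instances of mesh $\mu$, two trees achieve the common factor $(2+\sqrt7)/3+\mu/2$.*

We begin with the lower bound. Its metrics adapt the trunk-and-arms construction of [1].

Let $U$ be a tree with $n$ unit edges, and let $q\ge2$ be an integer. The *cone* over $U$ adds a root $r$ and sets
$$d(r,v)=q,\qquad d(u,v)=\min\{d_U(u,v),2q\}\qquad(u,v\in U).$$
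This is a metric with $\Delta=q$, $M=q+n$, and mesh $1/q$. Let $N(s)$ be the least number of vertices of $U$ whose radius-$s$ balls in $U$ contain all its vertices.

**Lemma 4 (Frontier of a cone).** *For $s\ge0$, the least length of a tree of radius at most $q+s$ is*
$$F(s)=M+(q-1)\big(N(s)-1\big).$$

*Proof.* Join $N(s)$ ball centers to $r$, and add a shortest-path forest of $U$ grown from them. This tree has the stated length.

Conversely, take any tree of radius at most $q+s$. Replace each nonroot edge of length at least $q$ by the root edge to its lower endpoint. Neither objective increases. Each remaining nonroot edge has length equal to the $U$-distance of its endpoints, so the root has at least $N(s)$ neighbors. The tree has $n+1$ edges, each of length at least one, and its root edges have length $q$. ∎

*Proof of Theorem 2(a).* Let $q\to\infty$. Let $a$ be the least integer exceeding $(\beta-1)q$. Let $b$ be the least integer that exceeds $\beta(q+a)-q$ and has the parity of $a$. Since $(\beta-1)q+\beta a<3a$, we have $a<b\le3a$.

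An *arm* is a path of length $a$ starting at a hub $o$. A *fork* is the following tree, with each segment divided into unit edges:

```
 o ──(b−a)/2── • ──────(b+a)/2────── P
               │
           (3a−b)/2
               │
               Q
```

Thus $d_U(o,P)=b$, $d_U(o,Q)=a$, and $d_U(P,Q)=2a$. The fork has length $2a+(b-a)/2$.

Form $U$ from $q$ forks and $\lceil(\alpha-1)q\rceil$ arms at one hub. The arm ends and the vertices $P,Q$ are its *tips*. There are $m=2q+\lceil(\alpha-1)q\rceil$ tips, and
$$M=q+ma+\frac{q(b-a)}2=(1+o(1))\frac{q^2}{x},\qquad x:=\frac{\alpha-1}{\Gamma}>\alpha-1 .$$

We need three covering numbers.

- Distinct tips are at least $2a$ apart, so $N(a-1)\ge m$.
- Distinct vertices $P$ are $2b$ apart, so $N(b-1)\ge q$.
- The hub and the midpoints of the $P$–$Q$ paths reach everything within distance $a$, because $b\le3a$. Hence $N(a)\le q+1$.

Up to $o(1)$ terms, Lemma 4 gives
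$$\frac{F(a-1)}M\ge1+(\alpha+1)x,\qquad \frac{F(a)}M\le1+x,\qquad \frac{F(b-1)}M\ge1+x .$$
Since $x>\alpha-1$, for large $q$ we obtain
$$F(a-1)>\alpha F(a),\qquad F(b-1)>\alpha M.\tag{2}$$

Consider the star, a tree $T$ attaining $F(a)$, and the MST. A tree covering the star has radius at most $\beta q<q+a$. By integrality and (2), it is too long to cover $T$ or the MST. A tree covering $T$ has radius at most $\beta(q+a)<q+b$, so it is too long to cover the MST. Three trees are therefore necessary. ∎

### 3.2 Two thresholds share one budget

Inequality (1) may spend the whole MST on one threshold. The next theorem pays for a second threshold from the same budget.

**Theorem 5 (Two-threshold inequality).** *Scale the metric so that $\Delta=1$, and let $0<h<H$.*

*(a) There is a tree $B$ with $R(B)\le1+h+\mu/2$ and*
$$hE(B)+\frac{H-h}2E(A_H)\le1.$$
*If $h\ge1$, the term $\mu/2$ can be omitted.*

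*(b) If $h\ge1/2$ and $H\ge5h/2$, there is a tree $B$ with $R(B)\le1+h$ and*
$$hE(B)+\frac h2E(A_H)\le1.$$

*Proof sketch.* A root shortcut can serve vertices above its endpoint as well as below it. Consequently, the part of the MST at height greater than $h$ needs to be charged at only half the usual rate. Each spine of $A_H$ contains at least $H-h$ of that part, and the unused half pays for its shortcut.

A long edge may prevent a shortcut from ending at the desired position. Deleting that edge refunds the whole loss when $h\ge1$, and enough of it for (b) when $h\ge1/2$. Appendix A contains the complete proof. ∎

*Proof of Theorem 2(b).* Apply Theorem 5(a) with $h=\beta-1$ and $H=\beta^2-1$. Since
$$h(\alpha^2-1)+\frac{H-h}2(\alpha-1)=\Gamma\ge1,$$
either $E(B)\le\alpha^2-1$ or $E(A_H)\le\alpha-1$. In the first case $\boldsymbol\rho(B)\preceq(\alpha^2,\beta+\mu/2)$, without the term $\mu/2$ if $\beta=2$. In the second case $\boldsymbol\rho(A_H)\preceq(\alpha,\beta^2)$. Lemma 1 gives two trees in either case. ∎

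*Proof of Theorem 3.* The equation $\Gamma(c,c)=1$ reduces to $3c^2-4c-1=0$. Theorem 2 thus gives the lower bound and the statement about mesh.

For $c=1.571$, apply Theorem 5(b) with $h=c-1$ and $H=c^2-1$. We have
$$h(c^2-1)+\tfrac h2(c-1)=(c-1)^2(c+\tfrac32)>1.$$
Hence $\boldsymbol\rho(B)\preceq(c^2,c)$ or $\boldsymbol\rho(A_H)\preceq(c,c^2)$, and Lemma 1 applies. ∎

Theorem 5 also improves the product bound $4M\Delta$ that follows from (1).

**Corollary 6.** *Every instance has a tree with $L(T)R(T)\le(2+\sqrt3)M\Delta$.*

*Proof.* Take $h=1$ and $H=\sqrt3$ in Theorem 5(a). Either $E(B)\le\sqrt3/2$ or $E(A_H)\le(\sqrt3-1)/2$. The respective radii are at most $2$ and $1+\sqrt3$. ∎

### 3.3 Larger portfolios

Put $\Lambda=\ln(\varepsilon/\delta)/(\varepsilon-\delta)$, with $\Lambda=1/\varepsilon$ when $\varepsilon=\delta$.

**Theorem 7 (Portfolio size).**

*(a) Uniformly for $0<\varepsilon,\delta\le1$, both $K(1+\varepsilon,1+\delta)$ and $K_{\rm pl}(1+\varepsilon,1+\delta)$ are $\Theta(\Lambda)$.*

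*(b) If $\varepsilon,\delta\to0$ and their ratio tends to $0$ or $\infty$, then $K(1+\varepsilon,1+\delta)=(1+o(1))\Lambda$.*

*(c) For every $k\ge1$,*
$$e^{\pi/(4k+4)}\le c_k\le(2+\sqrt3)^{1/k}.$$
*In the Manhattan plane, $k$ trees cannot guarantee a common factor below $1+1/(9k)$.*

*Proof sketch.* The upper bounds follow from Lemma 1. The cone over a long path has limiting frontier $(x-1)(y-1)=1/2$, which gives the lower bounds for general metrics. In the plane we construct two families whose frontiers contain straight segments. One varies the radius widely at nearly fixed length, and the other does the reverse. Appendix B contains the complete proof. ∎

## 4. Discussion

### 4.1 What is determined, and what remains

We have not determined $c_2$ exactly when long MST edges are allowed. The bounds differ by less than $1.5\%$, and we conjecture that the lower one is correct. The two-tree examples are general metrics, so the planar two-tree constant may be smaller. Theorem 7 shows that planar geometry can reduce the worst-case portfolio size by at most a constant factor, for factors in $(1,2]$.

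### 4.2 Selecting trees and finding them

For fixed factors, $A_H$ and $B$ can be built in polynomial time. Given any list of candidate trees, Lemma 1 then selects two trees that cover the list within $1.571$. To cover all spanning trees, the lemma uses a constrained optimum, and the underlying decision problem is NP-complete [1]. We claim no polynomial algorithm for that task.

The list must contain more than repartitions of an MST.

**Example 8 (Fixed-MST portfolios remain at two).** Let $q$ be a large square, and let $U$ consist of $q$ unit-edge arms of length $q$ at one hub. Set $d(r,v)=q$ and $d(u,v)=\min\{d_U(u,v),2\}$. Then $M=q^2+q$.

Join $r$ to the hub, and reattach every $\sqrt q$-th vertex of each arm to the hub. This tree has $\boldsymbol\rho\to(1,1)$.

Now consider a tree made only of MST edges and root edges. If its radius is below $2q$, it needs a root edge in every arm. Its length is then at least $M+(q-1)^2=(2-o(1))M$. No number of such trees guarantees a common factor below two in general metrics. This applies to both the certified family and the centered family of [1].

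## 5. Conclusion

In general metrics, a second tree lowers the common factor from $2$ to between $1.548$ and $1.571$. At radius factor two, it lowers the length factor to exactly $(\sqrt{13}-1)/2$. With $k$ trees the remaining error is of order $1/k$, even in the Manhattan plane.

## References

1. K. Zhu. Provably Good Prim–Dijkstra Revisited: New Theory and a Practical Algorithm for a Classical VLSI Routing Problem with LLMs. arXiv:2607.17005, 2026.
2. J. Cong, A. B. Kahng, G. Robins, M. Sarrafzadeh, C. K. Wong. Provably good performance-driven global routing. *IEEE Trans. CAD* 11, 1992.
3. C. J. Alpert, T. C. Hu, J. H. Huang, A. B. Kahng, D. Karger. Prim–Dijkstra tradeoffs for improved performance-driven routing tree design. *IEEE Trans. CAD* 14, 1995.
4. S. Khuller, B. Raghavachari, N. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica* 14, 1995.
5. M. Elkin, S. Solomon. Steiner shallow-light trees are exponentially lighter than spanning ones. *SIAM J. Comput.* 44, 2015.
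6. H. Le, S. Solomon, C. Than, C. D. Tóth, T. Zhang. Approximating Euclidean shallow-light trees. arXiv:2512.10797, 2025.
7. H. Le, S. Solomon, C. Than, C. D. Tóth, T. Zhang. Improved Euclidean shallow light trees. arXiv:2608.03951, 2026.
8. C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
9. S. Vassilvitskii, M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoret. Comput. Sci.* 348, 2005.
10. I. Diakonikolas, M. Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM J. Comput.* 39, 2009.
11. C. Bazgan, L. Gourvès, J. Monnot. Approximation with a fixed number of solutions of some multiobjective maximization problems. *J. Discrete Algorithms* 22, 2013.
12. O. Kariv, S. L. Hakimi. An algorithmic approach to network location problems. I: The $p$-centers. *SIAM J. Appl. Math.* 37, 1979.
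13. A. Meir, J. W. Moon. Relations between packing and covering numbers of a tree. *Pacific J. Math.* 61, 1975.
14. O. Favaron. A bound on the independent domination number of a tree. *Vishwa Internat. J. Graph Theory* 1, 1992.

## Appendix A. Complete Proof of the Two-Threshold Inequality

Letting a center serve upward is classical in tree covering [12], and the half-rate charge resembles domination bounds for unweighted trees [13, 14]. Here we must also handle long edges and the refund for deleting them.

### A.1 Plans

Let $\Delta=1$. By the cut property, every MST edge has length at most one. We write $w$ for total length.

A *branch* $S$ consists of a top vertex, some of its child edges, and everything below those edges. A *plan* on $S$ chooses a set $Z$ of centers and a set $X$ of deleted edges. Its *cost* is $|Z|-w(X)$. A vertex is *served* if it lies within distance $h$ of a center in $S-X$. For $0\le p\le h$, the plan is

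- *$p$-waiting* if every unserved vertex is within $p$ of the top in $S-X$;
- *$p$-serving* if every vertex is served and some center is within $p$ of the top in $S-X$.

A serving plan is also $0$-waiting.

Given a waiting plan on all of $T_M$, delete $X$, join every center to $r$, and take a shortest-path tree $B$ of the resulting graph. Then
$$R(B)\le1+h,\qquad L(B)-M\le\operatorname{cost}.\tag{3}$$

### A.2 Two alternating plans

Regard edges as segments. The *height* of a point is its greatest distance to a point below it. Let $w_h(S)$ be the length of the part of $S$ at height greater than $h$. The *surplus* of a plan is
$$w(S)-\tfrac12w_h(S)-h\cdot\operatorname{cost}.$$
A branch of height $t\le h$ is *low*. Its empty plan is $t$-waiting and has surplus at least $t$.

A *$p$-pair* consists of a $p$-waiting plan and a $p$-serving plan whose surpluses sum to at least $p$.

**Lemma 9.** *If $h\ge1$, every branch that is not low has a $p$-pair for some $p\in[0,h]$.*

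*Proof.* Branches are built by joining two branches at their top, or by adding the parent edge to a complete subtree. Joining two low branches gives a low branch. Four cases remain.

*Joining a $p$-pair and a low branch of height $t$.* Extend both plans by the empty plan. The surpluses sum to at least $p+2t$. If $p+t\le h$, this is a $\max\{p,t\}$-pair.

Otherwise the former serving plan is $t$-waiting. Add the top as a center to the former waiting plan, making it $0$-serving. The sum is at least $p+2t-h\ge t$, so we have a $t$-pair.

*Joining a $p$-pair and a $p'$-pair, with $p\ge p'$.* If $p+p'\le h$, combine each serving plan with the other branch's waiting plan. The result is a $p$-pair.

Otherwise combine the two serving plans into a $0$-waiting plan. Combine the two waiting plans and add the top as a center. The sum is at least $p+p'-h\ge0$, so we have a $0$-pair.

*Adding an edge of length $e$ above a low subtree of height $t$, with $t+e>h$.* Place a center at the lower endpoint. Keeping the edge gives an $e$-serving plan, since $e\le1\le h$. Deleting it gives a $0$-waiting plan. The sum is at least
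$$2(t+e)-(t+e-h)-h(2-e)=(t+e-h)+he\ge e.$$
This is an $e$-pair.

*Adding an edge of length $e$ above a $p$-pair.* The edge contributes $e/2$ to each surplus. If $p+e\le h$, we have a $(p+e)$-pair.

Otherwise add the lower endpoint as a center to the waiting plan, and delete the edge in the serving plan. The plans become $e$-serving and $0$-waiting, respectively. Their sum is at least $p+e-h+he\ge e$. ∎

*Proof of Theorem 5(a).* If $h\ge1$, either $T_M$ is low or Lemma 9 applies. In both cases some waiting plan has nonnegative surplus. By (3),
$$h\big(L(B)-M\big)\le M-\tfrac12w_h(T_M).\tag{4}$$

For arbitrary $h$, run the induction separately on the subtree of each child of $r$. Allow centers inside edges, and delete no edge. The joins are unchanged. Edges are climbed continuously as follows.

- When a low branch reaches height $h$, place a center there. This plan has nonnegative surplus, and two copies of it form a $0$-pair.
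- The parameter of a pair grows at unit rate. When it reaches $h$, add the current point as a center to the waiting plan. The sum falls by $h$, the plans exchange roles, and we have a $0$-pair.

In each subtree choose a plan of nonnegative surplus, and move each center to the nearer endpoint of its edge. Add the root edges of these centers to $T_M$. Served vertices now have root distance at most $1+h+\mu/2$. Unserved vertices lie within $h$ of a child of $r$, so their root distance is at most $1+h$. A shortest-path tree $B$ again satisfies (4).

Finally, each spine of $A_H$ has length at least $H-h$ at height greater than $h$. By (1),
$$w_h(T_M)\ge(H-h)N_H\ge(H-h)\big(L(A_H)-M\big).$$
Substitute this into (4) and divide by $M$. ∎

### A.3 Long edges on a spine

Now let $h\ge1/2$, and measure lengths in units of $h$. The service distance becomes one. The cost in (3) is at most the *reduced cost* $|Z|-w(X)/2$.

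We first treat one upward path. Its vertices have positions $0=x_0<\dots<x_m$. Unserved vertices hang within distance $p_i\in[0,1]$ of vertex $i$, and $p_m=0$.

A *layout at $j$* partitions $\{0,\dots,j\}$ into consecutive blocks. Every block except the last contains a center $z$ with $|x_i-x_z|+p_i\le1$ for all its members $i$. The last block must have *reach*
$$y:=\min_{i\text{ in the last block}}(x_i+1-p_i)\ge x_j .$$
If there are $\nu$ blocks and the edges between blocks have total length $W$, define
$$G=y+\sum_{i\le j}p_i-\nu+\frac W2,\qquad \Psi=G-\frac{y-1}2 .$$

**Lemma 10.** *There is a layout at $m$ with $G\ge0$. If $x_m\ge5/2$, there is one with $G\ge1/2$.*

*Proof.* The layout at $0$ has $G=0$ and $\Psi\ge0$. We advance by moves that never decrease $G$. Primes denote values after a move.

If $x_{j+1}\le y$, *absorb* $j+1$ into the last block. Since $y\le x_j+1$, we have $y-p_{j+1}\le y'\le y$. Neither $G$ nor $\Psi$ decreases.

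Otherwise $x_j\le y<x_{j+1}$, and we make $j$ the center of the last block. Let $l$ be the first index after $j$ with $x_l-x_j+p_l>1$, or let $l=m$ if there is none. Put
$$e=x_{j+1}-x_j,\qquad Q=\sum_{j<i<l}p_i.$$
Two moves are available.

- *Extend* the block through $l-1$ and open the block $\{l\}$. Then
$$G'-G\ge x_l-y+Q,\qquad \Psi'-\Psi\ge Q+\tfrac12(x_l-y+p_l-1).$$
- *Cut* after $j$ and open the block $\{j+1\}$. Then
$$G'-G\ge e/2,\qquad \Psi'-\Psi\ge(e-1)/2 .$$

If no index satisfies the inequality defining $l$, extend. This ends the process with
$$G'\ge G+x_m-y\ge\Psi+(x_m-1)/2.\tag{5}$$

Otherwise
$$x_l-y+p_l-1>x_j-y>-e.\tag{6}$$
Call a step *heavy* if $G'-G\ge1/4$ and $\Psi'-\Psi\ge-1/4$. Use the first applicable rule.

1. If $x_l-y\ge1/2$, extend. Then $G'\ge1/2$.
2. If $Q\ge e/2$, extend. By (6), $\Psi$ does not decrease.
3. If $e\ge1/2$, cut. This step is heavy.
4. Otherwise cut, and then absorb all indices through $l$.

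In rule 4 we have $Q<1/4$ and $x_l<y+1/2$. Hence $x_i+1-p_i>y+3/4>x_l$ for $j<i<l$, so the absorptions are allowed. The combined step has
$$G'-G=(y'-y)+Q+p_l-1+e/2 .$$

If the new reach is attained at $l$, then (6) gives
$$\Psi'-\Psi=Q+e/2+\tfrac12(x_l-y+p_l-1)\ge0.$$
If it is attained at some $i$ with $j<i<l$, then $y'-y\ge1-Q$. Also (6) gives $p_l>1/2-e$, so $p_l+e/2>1/4$. Therefore
$$G'-G\ge p_l+e/2>\tfrac14,\qquad \Psi'-\Psi\ge p_l+e/2-\tfrac12>-\tfrac14,$$
and the step is heavy.

If rule 1 is ever used, or if two heavy steps occur, the final $G$ is at least $1/2$. Otherwise $\Psi\ge-1/4$ until the end, or until the final extension in (5). A layout at $m$ has $y\ge x_m$, so in either case the final $G$ is at least $-1/4+(x_m-1)/2$. This is at least $1/2$ when $x_m\ge5/2$. ∎

*Proof of Theorem 5(b).* Partition the edges of $T_M$ into upward paths: the spines of $A_H$, and single edges. In the present units every spine is longer than $5/2$.

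For a path, let $S$ be the branch consisting of its top edge and everything below it, and let $N_S$ be the number of spines in $S$. We claim that, for some $p\le1$, the branch has a $p$-waiting plan with
$$w(S)-\text{reduced cost}\ge p+N_S/2.\tag{7}$$

At a nontop vertex $i$ of the path, each other child edge is the top edge of another path. By induction, those branches have plans satisfying (7). Their union also satisfies (7), with $p_i$ equal to the largest of their parameters. If there are no such branches, put $p_i=0$.

Apply Lemma 10, add the block centers, and delete the edges between blocks. The resulting plan is $p$-waiting for $p=x_m+1-y\in[0,1]$. Moreover,
$$\sum_ip_i+x_m-(\nu-1)+W/2=p+G.$$
Since $G\ge0$, and $G\ge1/2$ on a spine, (7) follows.

Combine the plans at $r$ and return to the original units. By (3),
$$h\big(L(B)-M\big)+hN_H/2\le M.$$
Inequality (1) completes the proof. ∎

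## Appendix B. Complete Bounds for Larger Portfolios

Write $\alpha=1+\varepsilon$, $\beta=1+\delta$, $\hat\varepsilon=\ln\alpha$, and $\hat\delta=\ln\beta$. With $\tau=\max\{\varepsilon/\delta,\delta/\varepsilon\}$, we have
$$\frac{1+\ln\tau}{2\max\{\varepsilon,\delta\}}\le\Lambda\le\frac{1+\ln\tau}{\max\{\varepsilon,\delta\}}.\tag{8}$$

### B.1 Upper bounds

Apply (1) with $H/\Delta=\hat\delta/\hat\varepsilon$. Lemma 1 gives
$$K(\alpha,\beta)\le1+\frac{\ln(1+\hat\varepsilon/\hat\delta)}{\hat\varepsilon}+\frac{\ln(1+\hat\delta/\hat\varepsilon)}{\hat\delta}.$$
The fraction with the smaller denominator is at most $1/\max\{\hat\varepsilon,\hat\delta\}$. The bound is therefore $O(\Lambda)$ for $\varepsilon,\delta\le1$, and $(1+o(1))\Lambda$ in the regime of Theorem 7(b).

Next let $c>(2+\sqrt3)^{1/k}$, and take $T$ from Corollary 6. The least positive integers $i,j$ with $\boldsymbol\rho(T)\preceq(c^i,c^j)$ satisfy
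$$i+j\le\log_c(2+\sqrt3)+2<k+2.$$
Lemma 1 gives at most $k$ trees.

### B.2 The cone over a path

This instance resembles the circle example of [5]. Let $U$ be a path with $q^2$ edges. Then $N(s)=\lceil(q^2+1)/(2\lfloor s\rfloor+1)\rceil$. For each fixed $t>0$, Lemma 4 gives
$$F(tq)/M\longrightarrow f(t):=1+\frac1{2t}\qquad(q\to\infty).$$

**Lemma 11.** *We have $K(\alpha,\beta)\ge J(\hat\varepsilon)-1$, where*
$$J(u)=\int_0^\infty\frac{dt}{u\,t(2t+1)+\hat\delta(1+t)}.$$

*Proof.* Let $k\ge0$ be an integer with $k+1<J(\hat\varepsilon)$. It suffices to show that $k+1$ trees are necessary. By continuity, choose $u>\hat\varepsilon$ with $J(u)>k+1$.

Starting from $t_0=0$, define $s_i$ and $t_i$ by
$$1+s_i=\beta(1+t_{i-1}),\qquad f(t_i)=e^{-u}f(s_i).$$
If the second equation has no solution, put $t_i=\infty$ and stop.

Let $D(t)$ be the denominator in $J(u)$, and put $\theta(t)=\hat\delta(1+t)/D(t)$. This function decreases from $1$ to $0$, and
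$$\frac{dt}{D(t)}=\frac{\theta(t)}{\hat\delta}\,d\ln(1+t)=\frac{1-\theta(t)}u\,\big|d\ln f(t)\big|.$$
The integral over $[t_{i-1},s_i]$ is thus at most $\theta(t_{i-1})$, and the integral over $[s_i,t_i]$ is at most $1-\theta(t_i)$. Summing gives $\int_0^{t_i}dt/D\le i+1$. Hence $t_0,\dots,t_k$ are all finite.

Let $T_i$ attain $F(t_iq)$. A tree covering $T_i$, with $i<k$, has length at least $F(s_{i+1}q)$. For large $q$ this exceeds $\alpha F(t_{i+1}q)$, so the tree covers no $T_j$ with $j>i$. ∎

If $\alpha=\beta=c$, then
$$J(\hat\varepsilon)=\frac1{\ln c}\int_0^\infty\frac{dt}{2t^2+2t+1}=\frac{\pi}{4\ln c}.$$
This proves the lower bound on $c_k$.

In general, the denominator in $J(\hat\varepsilon)$ is at most both $(2\hat\varepsilon t+\hat\delta)(t+1)$ and $(\hat\varepsilon t+\hat\delta)(2t+1)$. Therefore
$$J(\hat\varepsilon)\ge\max\left\{\frac{\ln(\hat\delta/(2\hat\varepsilon))}{\hat\delta-2\hat\varepsilon},\;\frac{\ln(\hat\varepsilon/(2\hat\delta))}{\hat\varepsilon-2\hat\delta}\right\}.$$
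Together with B.1, this proves Theorem 7(b).

### B.3 Straight frontiers in the Manhattan plane

A sequence of instances *realizes* an interval $I\subseteq[0,1]$ if there are positive weights $u_n,v_n$ with two properties:

- Every tree of the $n$th instance satisfies $u_nL+v_nR\ge1$.
- For each $s\in I$, some sequence of trees has $(u_nL,v_nR)\to(s,1-s)$.

**Lemma 12.** *If planar instances realize $I$, then*
$$K_{\rm pl}(\alpha,\beta)\ge\int_I\frac{ds}{\varepsilon s+\delta(1-s)}.$$

*Proof.* Suppose the integral exceeds an integer $k$. Choose $s_0<\dots<s_k$ in $I$ so that the integral between consecutive points exceeds one.

For $i<j$, the denominator on $[s_i,s_j]$ is at least $\varepsilon s_i+\delta(1-s_j)$. Hence $s_j-s_i$ exceeds this quantity, which is equivalent to
$$\alpha s_i+\beta(1-s_j)<1.$$
For large $n$, a tree covering the trees associated with both $s_i$ and $s_j$ would have $u_nL+v_nR<1$. Thus $k+1$ trees are needed. ∎

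**The meander.** This family repeats the hairpin from the running example of [1]. Fix an integer $g\ge1$. Starting at the root, repeat the moves "up $g$, right $2$, down $g$, right $2$" a total of $n$ times. Every lattice point visited is a terminal, so $M=n(2g+4)$.

Two terminals at Manhattan distance $\ell$ are at most $\ell+2g(\ell-1)$ apart along the meander. For $\ell=1$, they are consecutive. For $\ell\ge2$, the subpath between them meets at most $\ell/2+1\le2(\ell-1)$ columns, and its horizontal length is at most $\ell$.

In any spanning tree, $L-M$ is the sum of $\ell-1$ over all edges. Apply the preceding bound along the tree path from the root to the last terminal. This gives
$$M\le R+2g(L-M).\tag{9}$$

In each of the first $j$ periods, replace the last downward unit edge by the length-two edge across the base of the hairpin. The resulting tree has
$$L=M+j,\qquad M-2gj\le R\le M-2gj+2g.$$
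Letting $j$ range from $0$ to $n$ and normalizing (9), we realize the interval
$$\frac2{(2g+1)(g+2)}\le1-s\le\frac1{2g+1}.$$

For $g=1$ this interval has length $1/9$, so
$$K_{\rm pl}(\alpha,\beta)\ge\frac1{9\max\{\varepsilon,\delta\}}.\tag{10}$$
This proves the planar statement in Theorem 7(c).

If $\delta/\varepsilon\ge9$, take $g=\lfloor\sqrt{\delta/\varepsilon}\rfloor-2$. Throughout the interval, $\delta(1-s)\ge\delta/(g+2)^2\ge\varepsilon$. Hence
$$K_{\rm pl}(\alpha,\beta)\ge\frac1{2\delta}\ln\frac{g+2}2.\tag{11}$$

**The fan.** Fix an integer $g\ge4$, and let $n\ge g$. Take the terminals
$$P_i=(g^2i,\,-i)\quad(0\le i\le n),\qquad Z_j=\big(g^2n+2nj,\;2n(g-j)\big)\quad(1\le j\le g),$$
with root $P_0$. Every $Z_j$ has root distance $\Delta=(g^2+2g)n$. Distinct $Z_j$ are at least $4n$ apart, and $d(P_i,Z_j)=\Delta-(g^2-1)i$. Put
$$\lambda=g(g^2-1)/2,\qquad L_0=(g^3+3g^2+1)n.$$

The path $P_0\cdots P_n$, with every $Z_j$ attached to $P_i$, has
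$$L=L_0-2\lambda i,\qquad R=\Delta+2i.$$
We claim that every spanning tree satisfies
$$L+\lambda(R-\Delta)\ge L_0.\tag{12}$$

If some $Z_j$ has another $Z_{j'}$ as its parent, then $R\ge\Delta+4n$. Since $4\lambda n\ge L_0$ for $g\ge4$, (12) holds.

Otherwise let $i$ be the largest index for which $P_i$ is the parent of some $Z_j$. Then $R\ge\Delta+2i$. The parent edges of the $Z_j$ have total length at least $g(\Delta-(g^2-1)i)$. Each of $P_1,\dots,P_n$ has a parent edge of length at least $g^2+1$. Thus $L\ge L_0-2\lambda i$, which proves (12).

Put $C=L_0+\lambda\Delta$, so that $C\le g^5n$. The family realizes the interval from $(3g^2+g+1)n/C$ to $L_0/C$. Its left endpoint is at least $3/g^3$, and the ratio of its endpoints is at least $g/3$.

If $\varepsilon/\delta\ge64$, take $g=\lfloor(\varepsilon/\delta)^{1/3}\rfloor$. Then $\varepsilon s\ge\delta$ throughout the interval, so
$$K_{\rm pl}(\alpha,\beta)\ge\frac1{2\varepsilon}\ln\frac g3.\tag{13}$$

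Use (10) when $\tau$ is below a sufficiently large absolute constant, and use (11) or (13) otherwise. By (8), $K_{\rm pl}=\Omega(\Lambda)$. Since $K_{\rm pl}\le K=O(\Lambda)$, this completes the proof of Theorem 7. ∎
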